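\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}

\newcommand{\F}{\mathsf{F}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\logic}{\mathbf{MLC}}
\newcommand{\tset}[1]{[\![ #1 ]\!]}
\newcommand{\ol}[1]{\overline{#1}}
\def\labelitemi{--}

\title{Staggered deadlines for disjunctive flat fixpoint logics with converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Enqvist's theorem that the Kozen--Park axioms are complete for flat modal fixpoint logics with converse, provided that each fixpoint connective is disjunctive and recurses in one direction only. The model for a consistent formula is defined in a single step: a state is an atom together with a widely spaced assignment of deadlines to its eventualities. This replaces the construction, amalgamation and repair of networks in the original proof, and it covers unguarded connectives directly. A small change extends the theorem to a restricted class of connectives that recurse in both directions.
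\end{abstract}

\section{Introduction}

A \emph{flat modal fixpoint logic} adds to basic modal logic a family of connectives $\sharp_\chi$, each denoting the least fixpoint in $x$ of a fixpoint-free formula $\chi(x,\vec q)$. The until operators of $\mathtt{CTL}$ are typical examples. The natural proof system for such a logic consists of the pre-fixpoint axiom and the induction rule of Kozen \cite{Koz}. Walukiewicz's completeness theorem for the $\mu$-calculus \cite{Wal} does not settle whether this system is complete, since derivations must now stay inside the flat language.

Santocanale and Venema \cite{SanV} proved completeness for \emph{untied}, or \emph{disjunctive}, connectives, and Schr\"oder and Venema \cite{SchV} developed a coalgebraic version of their method. Both proofs rest on an adjointness property of the Lindenbaum--Tarski algebra. Enqvist \cite{Enq} showed that this property fails when the converse modality is added, as does the finite model property. He nevertheless proved completeness for every set of connectives that are each forward-looking or backward-looking disjunctive. His is the only proof of this theorem that we know of. Later work on the two-way $\mu$-calculus and its alternation-free fragment has produced infinitary and cyclic calculi \cite{AJL,RV,KV}, which are different proof systems. Tamura's recent completeness theorem for the hybrid $\mu$-calculus \cite{Tam} does concern Kozen's axioms, but excludes converse.

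Enqvist obtains a model as the limit of a chain of finite networks. He uses the induction rule to find a finite tree fulfilling one eventuality. Most of the work then lies in inserting such trees into a network that grows in two directions, without undoing earlier repairs. This calls for saturated nodes, an anticonfluence invariant, an amalgamation lemma and an induction on the distance to the boundary of the network. The argument assumes guardedness, which is removed afterwards by a translation and an algebraic conservativity result.

We prove the same theorem without these constructions. The induction rule yields a number $N$ such that the demand ``fulfil this eventuality within $n$ steps'', read in a suitably weak sense, is for $n>N$ no stronger than the eventuality itself. A state of our model is an atom whose eventualities carry deadlines \emph{more than $N$ apart}. Two observations then do the work.
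\begin{itemize}
\item At most one deadline is small enough to matter, so the demands of a state never conflict. In passing to a neighbour we lower all inherited deadlines by one, which keeps them apart.
\item A newly created successor inherits no backward eventualities, so we may give its backward eventualities deadlines later than every deadline of the state we came from. The edge is then automatically acceptable when read backwards. The same holds with the directions exchanged.
\end{itemize}
What remains is an existence lemma and a truth lemma, as for an ordinary canonical model.

Several ingredients are borrowed. Applying the induction rule to a disjunction of atoms goes back to the completeness proofs for $\mathtt{PDL}$ \cite{KP} and $\mathtt{CTL}$ \cite{EH}, and our Proposition \ref{p:bound} is a version without networks of the argument in \cite[Section 4]{Enq}. Our tasks are a variant of the deferrals of \cite{HSE,Enq}. Annotating eventualities with decreasing numbers is familiar from the signatures of \cite{SE} and especially from the time-outs of \cite{SchV}, and serving eventualities in turn is classical \cite{EH}. Our contribution is the spacing condition and its use in the two observations above.

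The theorem is stated in Section \ref{s:logics} and proved in Sections \ref{s:tasks}--\ref{s:model}. Section \ref{s:mixed} allows a limited mixing of the two directions within one connective, in response to a question in \cite[Section 7]{Enq}. We assume only elementary facts about normal modal logics and maximal consistent sets \cite{BRV}.

\section{Flat fixpoint logics with converse}
\label{s:logics}

\subsection{Syntax and semantics}

The letter $d$ ranges over the directions $\F$ (forward) and $\B$ (backward), and $-d$ is the direction opposite to $d$. \emph{Basic formulas} are built from variables and $\bot$ using $\neg$, $\vee$, $\Diamond^\F$ and $\Diamond^\B$. The other Boolean connectives and $\Box^d$ are the usual abbreviations. For a finite set $\Psi$ of formulas, the \emph{cover modality} is the abbreviation
$$\nabla^d\Psi \;:=\; \bigwedge_{\psi\in\Psi}\Diamond^d\psi\;\wedge\;\Box^d\bigvee\Psi .$$

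\begin{defi}
\label{d:disjunctive}
A \emph{fixpoint connective} is a basic formula $\chi(x,\vec q)$ in which $x$ occurs only positively. It is \emph{disjunctive} if, for one fixed direction $d$, it is generated by the grammar
$$\psi ::= \bot\mid\top\mid x\mid\gamma\wedge\psi\mid\psi\vee\psi\mid\nabla^d\Psi .$$
Here $\Psi$ is a finite set of formulas generated by the same grammar, and the \emph{side formula} $\gamma(\vec q)$ is any basic formula without $x$.
\end{defi}

Side formulas may use both directions, and $x$ need not be guarded by a modality. For a set $\Gamma$ of fixpoint connectives, the language $\mathtt{MLC}_\Gamma$ extends the basic language by an operator $\sharp_\chi$ for each $\chi(x,\vec q)\in\Gamma$, with one argument for each parameter in $\vec q$. These operators may be nested freely.

In a Kripke model $\M=(W,R,V)$, put $R^\F=R$ and $R^\B=R^{-1}$. The formula $\Diamond^d\varphi$ holds at $w$ if $\varphi$ holds at some $v$ with $wR^dv$. Each basic formula $\xi(x,\vec q)$ thus defines an operation $\xi_\M$ on subsets of $W$. We write $\tset{\varphi}$ for the truth set of $\varphi$, and define $\tset{\sharp_\chi\vec\theta\,}$ to be the least $Z\subseteq W$ with $\chi_\M(Z,\tset{\vec\theta\,})\subseteq Z$.

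\subsection{Axiom systems}

The system $\logic_\Gamma$ of \cite{Enq} extends classical propositional logic, with modus ponens and replacement of provable equivalents, by the axioms
$$\neg\Diamond^d\bot,\qquad
\Diamond^d(\varphi\vee\psi)\leftrightarrow(\Diamond^d\varphi\vee\Diamond^d\psi),\qquad
\varphi\to\Box^d\Diamond^{-d}\varphi$$
for both directions, and by the following axiom and \emph{induction rule} for each $\chi\in\Gamma$:
$$\chi(\sharp_\chi\vec\theta,\vec\theta\,)\to\sharp_\chi\vec\theta,
\qquad\qquad
\frac{\chi(\varphi,\vec\theta\,)\to\varphi}{\sharp_\chi\vec\theta\to\varphi}.$$
The result to be proved is Enqvist's theorem in its final form, without the guardedness assumption.

\begin{theo}[{\cite[Theorems 1 and 2]{Enq}}]
\label{t:main}
If $\Gamma$ is a set of disjunctive fixpoint connectives, then every formula of $\mathtt{MLC}_\Gamma$ that is valid in all Kripke models is derivable in $\logic_\Gamma$.
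\end{theo}

We write $\varphi\vdash\psi$, and say that $\varphi$ \emph{entails} $\psi$, if $\varphi\to\psi$ is derivable. Both modalities are normal, so basic formulas are provably monotone in their positive variables. For $\mu=\sharp_\chi\vec\theta$, monotonicity and the pre-fixpoint axiom give $\chi(\chi(\mu,\vec\theta\,),\vec\theta\,)\vdash\chi(\mu,\vec\theta\,)$. Hence, by the induction rule, $\mu$ and $\chi(\mu,\vec\theta\,)$ are provably equivalent.

For maximal consistent sets $\Theta,\Theta'$, write $\Theta\,C^d\,\Theta'$ if $\Box^d\varphi\in\Theta$ always implies $\varphi\in\Theta'$. Equivalently, $\varphi\in\Theta'$ always implies $\Diamond^d\varphi\in\Theta$. We recall two standard facts.

\begin{prop}
\label{p:canonical}
If $\Diamond^d\varphi\in\Theta$, then $\Theta\,C^d\,\Theta'$ for some $\Theta'$ containing $\varphi$. Moreover, $\Theta\,C^d\,\Theta'$ implies $\Theta'\,C^{-d}\,\Theta$.
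\end{prop}

\begin{proof}
For the first part, $\{\varphi\}\cup\{\alpha\mid\Box^d\alpha\in\Theta\}$ is consistent by normality, and Lindenbaum's lemma applies. For the second, $\alpha\in\Theta$ gives $\Box^d\Diamond^{-d}\alpha\in\Theta$ and so $\Diamond^{-d}\alpha\in\Theta'$.
\end{proof}

\section{Atoms and tasks}
\label{s:tasks}

Fix a set $\Gamma$ of disjunctive connectives and a consistent formula $\varphi_0$. Our goal is a model of $\varphi_0$.

Let $\Sigma$ consist of the subformulas of $\varphi_0$ and all formulas $\xi(\mu,\vec\theta\,)$, where $\mu=\sharp_\chi\vec\theta$ is a subformula of $\varphi_0$ and $\xi(x,\vec q)$ is a subformula of $\chi$. This set is finite and closed under subformulas, and all its members of the form $\sharp_\chi\vec\theta$ are subformulas of $\varphi_0$.

An \emph{atom} is a consistent conjunction obtained by choosing one of $\varphi,\neg\varphi$ for each $\varphi\in\Sigma$. There are finitely many atoms, and each maximal consistent set contains exactly one. We shall often use the following without mention: if $\alpha$ belongs to $\Sigma$ or is a disjunction of atoms, then an atom consistent with $\alpha$ entails $\alpha$. In the second case the atom is one of the disjuncts.

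\begin{defi}
For each $\mu=\sharp_\chi\vec\theta\in\Sigma$, take a separate copy of a parse tree of $\chi$ in the grammar of Definition \ref{d:disjunctive}. Its nodes are the \emph{$\mu$-tasks}, and we refer to a node by the formula it carries. Thus the root is $\chi$, the children of $\nabla^d\Psi$ are the members of $\Psi$, and the only child of $\gamma\wedge\psi$ is $\psi$. For a $\mu$-task $\psi$ we abbreviate $\psi(\alpha,\vec\theta\,)$ to $\psi(\alpha)$, and we put $\ol\psi=\psi(\mu)$.
\end{defi}

There are finitely many tasks, and $\ol\psi\in\Sigma$ for each of them. The next definition collects the steps by which a task can be pursued without leaving the current state.

\begin{defi}
The \emph{local moves} at an atom $A$ lead, within the tree of $\sharp_\chi\vec\theta$,
\begin{itemize}
\item from a leaf $x$ to the root $\chi$,
\item from $\psi_1\vee\psi_2$ to $\psi_1$ and to $\psi_2$,
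\item from $\gamma\wedge\psi$ to $\psi$, provided that $A\vdash\gamma(\vec\theta\,)$.
\end{itemize}
An \emph{exit} of a task $\psi$ at $A$ is a task of the form $\top$ or $\nabla^d\Psi$ that can be reached from $\psi$ by zero or more local moves at $A$.
\end{defi}

A local move from $\psi$ to $\rho$ satisfies $A\wedge\ol\rho\vdash\ol\psi$; for the first kind of move this is the pre-fixpoint axiom. Consequently,
\begin{equation}
\label{e:exit}
A\wedge\ol\beta\vdash\ol\psi\quad\text{whenever $\beta$ is an exit of $\psi$ at $A$.}
\end{equation}

\section{Using the induction rule to find a bound}

We now define formulas $\delta^n_\psi$, to be read as ``the current atom permits $\psi$ to be fulfilled within $n$ steps''. Since they speak only about the atom, they are eventually constant in $n$, unlike the usual approximants of a fixpoint.

\begin{defi}
\label{d:delta}
Put $\delta^0_\psi=\bot$ for every task $\psi$. Given the formulas $\delta^n_\psi$, put
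$$\top[n]=\top,\qquad(\nabla^d\Psi)[n]=\nabla^d\{\delta^n_\rho\mid\rho\in\Psi\},$$
and let $\delta^{n+1}_\psi$ be the disjunction of all atoms $A$ that are consistent with $\beta[n]$ for some exit $\beta$ of $\psi$ at $A$.
\end{defi}

The cover modality is monotone in each argument, so by induction on $n$ every disjunct of $\delta^n_\psi$ is a disjunct of $\delta^{n+1}_\psi$. As there are finitely many atoms and tasks, we can fix a number $N$ such that $\delta^n_\psi=\delta^N_\psi$ for all tasks $\psi$ and all $n\geq N$.

\begin{prop}
\label{p:bound}
For every task $\psi$ we have $\delta^n_\psi\vdash\ol\psi$ for all $n$, and $\ol\psi\vdash\delta^n_\psi$ for all $n\geq N$.
\end{prop}

\begin{proof}
The first statement is trivial for $n=0$. If it holds for $n$ and all tasks, then $\beta[n]\vdash\ol\beta$ for every exit $\beta$. So each disjunct $A$ of $\delta^{n+1}_\psi$ is consistent with $\ol\beta$ for some exit $\beta$ of $\psi$ at $A$. Then $A\vdash\ol\beta$, and $A\vdash\ol\psi$ by (\ref{e:exit}).

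For the second statement, fix $\mu\in\Sigma$ with root task $\chi$, and put $\delta=\delta^N_\chi$. We show by induction on the $\mu$-task $\psi$ that
\begin{equation}
\label{e:prefix}
\psi(\delta)\vdash\delta^N_\psi .
\end{equation}
Let $\Theta$ be a maximal consistent set containing $\psi(\delta)$, so that $\psi$ is not $\bot$. It suffices to show that the atom $A$ of $\Theta$ is a disjunct of $\delta^{N+1}_\psi$, which equals $\delta^N_\psi$.

If $\psi$ is $\top$ or $\nabla^d\Psi$, then $\psi$ is its own exit, and $\psi[N]\in\Theta$ by the induction hypothesis and monotonicity. So $A$ is consistent with $\psi[N]$, as required.

Otherwise there is a local move at $A$ from $\psi$ to a task $\rho$ with $\delta^N_\rho\in\Theta$. For $\psi=x$ this holds by the choice of $\delta$, and for disjunctions and conjunctions it holds by the induction hypothesis. So $A$ is a disjunct of $\delta^{N}_\rho=\delta^{N+1}_\rho$. Every exit of $\rho$ at $A$ is an exit of $\psi$ at $A$, so $A$ is a disjunct of $\delta^{N+1}_\psi$. This proves (\ref{e:prefix}).

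At the root, (\ref{e:prefix}) reads $\chi(\delta)\vdash\delta$, and the induction rule gives $\mu\vdash\delta$. Hence $\ol\psi=\psi(\mu)\vdash\psi(\delta)\vdash\delta^N_\psi$ for every $\mu$-task $\psi$.
\end{proof}

\section{Construction of the model}
\label{s:model}

\subsection{States}

\begin{defi}
A \emph{schedule} for an atom $A$ is a partial map $t$ from tasks to natural numbers, called \emph{deadlines}, such that for all $\psi,\rho$ in its domain:
\begin{itemize}
\item[(S1)] $A\vdash\delta^{t(\psi)}_\psi$;
\item[(S2)] if $\psi\neq\rho$, then $t(\psi)$ and $t(\rho)$ differ by more than $N$.
\end{itemize}
A \emph{state} is a pair $s=(A_s,t_s)$, where $A_s$ is an atom and $t_s$ is a schedule for $A_s$ with domain $\{\psi\mid A_s\vdash\ol\psi\}$.
\end{defi}

\begin{prop}
\label{p:extend}
If $t$ is a schedule for $A$ and $m$ is a number, then there is a state $(A,t')$ such that $t'$ extends $t$ and all the added deadlines exceed $m$.
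\end{prop}

\begin{proof}
By Proposition \ref{p:bound}, the domain of $t$ is contained in $\{\psi\mid A\vdash\ol\psi\}$, and any deadline $n\geq N$ satisfies (S1) for any task in this set. Add the missing tasks one at a time, with deadlines above $m$ and $N$ that are large enough to preserve (S2).
\end{proof}

Let $s$ be a state and let $\psi$ be in the domain of $t_s$. By (S1) and Definition \ref{d:delta} we have $t_s(\psi)\geq1$, and we can fix an exit $e_s(\psi)$ of $\psi$ at $A_s$ such that $A_s$ is consistent with the formula
$$e_s(\psi)[t_s(\psi)-1].$$
We call this formula the \emph{demand} of $\psi$ at $s$. The purpose of (S2) is that all demands can be met together.

\begin{prop}
\label{p:demands}
Let $s$ be a state. Then $A_s\vdash\ol{e_s(\psi)}$ for all $\psi$ in the domain of $t_s$, and some maximal consistent set contains $A_s$ and all the demands at $s$.
\end{prop}

\begin{proof}
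By Proposition \ref{p:bound}, the demand of $\psi$ entails $\ol{e_s(\psi)}$. So $A_s$ is consistent with $\ol{e_s(\psi)}$, and hence entails it. If $t_s(\psi)>N$, the same proposition shows that the demand is equivalent to $\ol{e_s(\psi)}$, so it follows from $A_s$. By (S2) this covers all demands but at most one, and that one is consistent with $A_s$.
\end{proof}

\subsection{Edges and truth}

From now on, an inequality between deadlines includes the assertion that both are defined.

\begin{defi}
\label{d:model}
For states $s,s'$, write $s\rhd^d s'$ if:
\begin{itemize}
\item[(E1)] whenever $\Diamond^d\varphi\in\Sigma$ and $A_{s'}\vdash\varphi$, we have $A_s\vdash\Diamond^d\varphi$;
\item[(E2)] whenever $e_s(\psi)=\nabla^d\Psi$, we have $t_{s'}(\rho)<t_s(\psi)$ for some $\rho\in\Psi$.
\end{itemize}
Let $\M=(W,R,V)$, where $W$ is the set of all states, $V(p)=\{s\mid A_s\vdash p\}$, and $sRs'$ iff $s\rhd^\F s'$ and $s'\rhd^\B s$.
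\end{defi}

Thus, for either direction, $sR^ds'$ iff $s\rhd^ds'$ and $s'\rhd^{-d}s$.

\begin{prop}[Existence Lemma]
\label{p:existence}
Let $s$ be a state.
\begin{itemize}
\item[(a)] If $\Diamond^d\varphi\in\Sigma$ and $A_s\vdash\Diamond^d\varphi$, there is $s'$ with $sR^ds'$ and $A_{s'}\vdash\varphi$.
\item[(b)] If $e_s(\psi_0)=\nabla^d\Psi_0$ and $\rho_0\in\Psi_0$, there is $s'$ with $sR^ds'$ and $t_{s'}(\rho_0)<t_s(\psi_0)$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\Theta$ be a maximal consistent set as in Proposition \ref{p:demands}. Let $P$ be the set of tasks $\psi$ for which $e_s(\psi)$ has the form $\nabla^d\Psi_\psi$, with the given direction $d$. Then
\begin{equation}
\label{e:demands}
\nabla^d\{\delta^{t_s(\psi)-1}_\rho\mid\rho\in\Psi_\psi\}\in\Theta\qquad\text{for all }\psi\in P.
\end{equation}
By Proposition \ref{p:canonical}, choose $\Theta'$ with $\Theta\,C^d\,\Theta'$ that contains $\varphi$ in case (a), and $\delta^{t_s(\psi_0)-1}_{\rho_0}$ in case (b). Let $A'$ be its atom. By the box conjuncts in (\ref{e:demands}), we can choose for each $\psi\in P$ a task $f(\psi)\in\Psi_\psi$ with
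$$\delta^{t_s(\psi)-1}_{f(\psi)}\in\Theta' .$$
In case (b) we take $f(\psi_0)=\rho_0$. For $\rho$ in the range of $f$, put
$$t(\rho)=\min\{t_s(\psi)-1\mid\psi\in P,\ f(\psi)=\rho\}.$$
This is a schedule for $A'$. Indeed, (S1) holds by the choice of $f$, and (S2) is inherited from $t_s$, because the minima for distinct $\rho$ are attained at distinct $\psi$. By Proposition \ref{p:extend}, extend it to a state $s'=(A',t_{s'})$ in which every added deadline exceeds all deadlines of $s$. Then $A_{s'}\vdash\varphi$ in case (a), and $t_{s'}(\rho_0)<t_s(\psi_0)$ in case (b).

It remains to check that $s\rhd^ds'$ and $s'\rhd^{-d}s$. Condition (E1) holds for both, since $\Theta\,C^d\,\Theta'$ and $\Theta'\,C^{-d}\,\Theta$. Condition (E2) for $s\rhd^ds'$ is witnessed by $f$.

For (E2) in the opposite direction, suppose that $e_{s'}(\rho)=\nabla^{-d}\Psi$. By Proposition \ref{p:demands}, $A'$ entails $\Box^{-d}\bigvee_{\sigma\in\Psi}\ol\sigma$. Since $A'\in\Theta'$ and $\Theta'\,C^{-d}\,\Theta$, some $\sigma\in\Psi$ has $\ol\sigma\in\Theta$, and so $t_s(\sigma)$ is defined. Now $\rho$ lies in the same tree as its exit $\nabla^{-d}\Psi$, whereas the values of $f$ lie in trees whose cover nodes all have direction $d$. So $\rho$ is not in the range of $f$. Its deadline is therefore one of the added ones, and $t_s(\sigma)<t_{s'}(\rho)$.
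\end{proof}

\begin{prop}[Truth Lemma]
\label{p:truth}
For every $\varphi\in\Sigma$ and every state $s$, we have $\M,s\Vdash\varphi$ iff $A_s\vdash\varphi$.
\end{prop}

\begin{proof}
Put $|\varphi|=\{s\mid A_s\vdash\varphi\}$. On $\Sigma$, the map $|\cdot|$ obeys the semantic clauses for variables and Boolean connectives. By (E1) and Proposition \ref{p:existence}(a), it obeys those for the diamonds too. To prove $|\varphi|=\tset{\varphi}$ by induction on $\varphi$, we therefore need only consider $\mu=\sharp_\chi\vec\theta$. The clauses just mentioned and the induction hypothesis for $\vec\theta$ give
\begin{equation}
\label{e:hom}
|\xi(\mu,\vec\theta\,)|=\xi_\M(|\mu|,\tset{\vec\theta\,})\qquad\text{for every subformula $\xi$ of $\chi$.}
\end{equation}
Taking $\xi=\chi$ and using $|\chi(\mu,\vec\theta\,)|=|\mu|$, we see that $|\mu|$ is a fixpoint of $\chi_\M(-,\tset{\vec\theta\,})$. Hence $\tset{\mu}\subseteq|\mu|$.

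For the other inclusion we show that $\M,s\Vdash\ol\psi$ for every state $s$ and every $\mu$-task $\psi$ in the domain of $t_s$, by induction on the number $t_s(\psi)$.

First, $\ol{e_s(\psi)}$ is true at $s$. This is clear if the exit is $\top$, so let it be $\nabla^d\Psi$. By the induction hypothesis, $\M,s'\Vdash\ol\rho$ whenever $\rho\in\Psi$ and $t_{s'}(\rho)<t_s(\psi)$. So the diamond conjuncts of $\ol{e_s(\psi)}$ hold at $s$ by Proposition \ref{p:existence}(b), and its box conjunct holds by (E2).

Second, if a local move at $A_s$ leads from a $\mu$-task $\sigma$ to $\rho$, and $\ol\rho$ is true at $s$, then so is $\ol\sigma$. For a move from $x$ this holds because $\chi(\mu,\vec\theta\,)\to\mu$ is valid, and for a disjunction it is trivial. For $\sigma=\gamma\wedge\rho$ we have $s\in|\gamma(\vec\theta\,)|$, and this set equals $\tset{\gamma(\vec\theta\,)}$ by (\ref{e:hom}), as $x$ does not occur in $\gamma$. Retracing the moves from $\psi$ to $e_s(\psi)$, we get $\M,s\Vdash\ol\psi$.

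Finally, if $s\in|\mu|$, then $A_s\vdash\ol\chi$, so the root $\chi$ is in the domain of $t_s$. Thus $\ol\chi=\chi(\mu,\vec\theta\,)$ is true at $s$, and so is $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
If $\varphi$ is not derivable, carry out the construction for the consistent formula $\varphi_0=\neg\varphi$. Some atom $A$ entails $\varphi_0$. Proposition \ref{p:extend}, applied to the empty schedule, gives a state $s$ with $A_s=A$. By Proposition \ref{p:truth}, $\varphi$ is false at $s$.
\end{proof}

\section{Mixing the directions}
\label{s:mixed}

The assumption that each connective has a single direction was used only in the last paragraph of the proof of Proposition \ref{p:existence}. It can be weakened: the recursion may change direction, as long as the first modal step after the change has a trivial box conjunct.

\begin{defi}
Allow both $\nabla^\F$ and $\nabla^\B$ in the grammar of Definition \ref{d:disjunctive}. In a parse tree for this grammar, a node \emph{follows} $\nabla^d\Psi$ if it can be reached from a member of $\Psi$ by zero or more local moves, ignoring the proviso on side formulas. A connective is \emph{safe} if it has a parse tree in which $\top\in\Psi'$ whenever a node $\nabla^{-d}\Psi'$ follows a node $\nabla^d\Psi$.
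\end{defi}

\begin{exam}
All disjunctive connectives are safe. So are
$$(q\wedge\top)\vee\nabla^\F\{x,\top\}\vee\nabla^\B\{x,\top\}
\quad\text{and}\quad
(q\wedge\top)\vee\nabla^\F\{\nabla^\B\{\nabla^\F\{x,\top\},\top\}\}.$$
The first expresses that $q$ is reachable along an undirected path. In the second, the recursion changes direction and also passes through a non-trivial box.
\end{exam}

\begin{theo}
If $\Gamma$ is a set of safe fixpoint connectives, then every valid formula of $\mathtt{MLC}_\Gamma$ is derivable in $\logic_\Gamma$.
\end{theo}

\begin{proof}
Define tasks using parse trees that witness safety, and impose (E2) in Definition \ref{d:model} only when $\top\notin\Psi$. The proofs of Propositions \ref{p:bound}--\ref{p:demands} are unaffected.

In Proposition \ref{p:existence}, construct $s'$ as before. In the last paragraph of the proof we may now assume that $e_{s'}(\rho)=\nabla^{-d}\Psi$ with $\top\notin\Psi$. If $\rho=f(\psi)$, this exit would follow $\nabla^d\Psi_\psi$, contrary to safety. So again $\rho$ is not in the range of $f$, and the argument concludes in the same way.

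In Proposition \ref{p:truth}, condition (E2) was used only to verify the box conjunct of an exit $\nabla^d\Psi$, and this conjunct is valid when $\top\in\Psi$. The proof of Theorem \ref{t:main} now applies unchanged.
\end{proof}

\section{Future research}

Each of the two restrictions on connectives corresponds to a definite step in the Existence Lemma, and we do not know whether either can be dropped.
\begin{itemize}
\item Disjunctiveness lets each task hand its deadline to a \emph{single} task of a given neighbour. A conjunction of two formulas containing $x$ could hand the same deadline to two tasks, violating (S2). Is there a weaker invariant that still makes the demands of a state jointly consistent?
\item Without safety, an inherited task can make an urgent demand on the state from which it came. Can such returns be recorded in the states, perhaps in the manner of the trace atoms of \cite{RV}, using only the induction rules of the flat language?
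\end{itemize}

\end{document}
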